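# Quantum Lipschitz Bandits with Observed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum reward oracles reduce the regret of Lipschitz bandits of zooming dimension $d$ from $\tilde O(T^{(d+1)/(d+2)})$ to $\tilde O(T^{d/(d+1)})$, as shown by Yi, Kang and Li. This bound credits every oracle call as a play, although the calls are *blind*: they are made coherently, often in reverse, and report no reward. We determine how much of the speedup survives when blind rounds are limited or charged. For every budget of blind rounds and every reward moment $k\ge2$, we prove a lower bound and give an algorithm that matches it up to logarithmic factors. If each blind round costs one unit, the minimax regret is $\tilde\Theta(T^{(2d+1)/(2d+3)})$ for bounded rewards, strictly between the quantum and classical rates. The advantage shrinks below the fourth moment and disappears under bounded variance. The algorithm uses a few blind rounds to entangle the inputs of many rounds whose rewards are measured at once. As a by-product, the optimal error for estimating a bounded mean from $n$ oracle calls, $q\ge1$ of them inverse calls, is $\Theta(1/\sqrt{nq})$. We also separate the two standard zooming dimensions: when blind rounds are charged, a learner can adapt to one of them but not to the other.

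## 1 Introduction

In a Lipschitz bandit, a learner repeatedly chooses an arm from a metric space on which the mean reward is Lipschitz (Kleinberg, Slivkins and Upfal 2019). With classical feedback and zooming dimension $d$, the optimal regret is $\tilde\Theta(T^{(d+1)/(d+2)})$. Yi, Kang and Li (2025) brought quantum reward oracles to this problem. Their algorithms Q-LAE and Q-Zooming have regret $\tilde O(T^{d/(d+1)})$. The exponent is the same for bounded rewards and for bounded variance, and it is attained without knowing $d$, for the smaller of the two zooming dimensions in common use.

Both algorithms spend their rounds inside quantum Monte Carlo (QMC), which repeatedly prepares a superposition of rewards and undoes it. These rounds deliver no reward, but each is credited with the mean of its arm. Suppose they earned nothing. Finding an $\epsilon$-optimal arm by QMC takes about $\epsilon^{-d-1}$ calls, and committing to that arm costs $\epsilon T$. Balancing the two gives $T^{(d+1)/(d+2)}$, which is exactly the classical rate. It is therefore natural to ask whether the whole speedup comes from crediting blind rounds.

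We show that part of it does not, and we determine that part. Our contributions are the following.

- We give an algorithm, *Squeezed Lipschitz Adaptive Elimination* (S-LAE), in which blind and observed rounds reinforce each other. For bounded rewards, $q$ blind and $n$ observed rounds estimate a mean to within $O(1/\sqrt{nq})$. Used separately, they give only $\min\{1/q,1/\sqrt n\}$.
- We prove matching regret lower bounds for every budget and every moment $k\ge2$, against learners with arbitrary quantum memory. For bounded rewards, the bound holds even if only inverse calls count against the budget.
- We show that two distinctions which leave the exponent of Yi, Kang and Li unchanged matter once blind rounds are charged. Bounded rewards admit a polynomial speedup and bounded variance does not. Adaptation is possible for the larger zooming dimension and impossible for the smaller.

**Table 1.** Regret for zooming dimension $d$, up to logarithmic factors. Each of the last five rows is both an upper and a lower bound, proved here.

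| Blind rounds | Noise | Regret |
|---|---|---|
| classical feedback | bounded | $T^{\frac{d+1}{d+2}}$ |
| unlimited and free (Q-LAE, Q-Zooming) | bounded, or bounded variance | $T^{\frac d{d+1}}$ |
| at most $Q$ | bounded | $\min\{T^{\frac{d+1}{d+2}},\ T(TQ)^{-\frac1{2d+2}}\}$ |
| at most $Q$ | bounded variance | $\min\{T^{\frac{d+1}{d+2}},\ TQ^{-\frac1{d+1}}\}$ |
| charged | bounded, or moment $k\ge4$ | $T^{\frac{2d+1}{2d+3}}$ |
| charged | moment $2<k<4$ | $T^{\frac{d+a}{d+a+1}}$, $a=\frac k{3k-4}$ |
| charged | bounded variance | $T^{\frac{d+1}{d+2}}$ |

## 2 Related Work

The oracle model is due to Wan et al. (2023). Liu, Li and Lui (2026) and Hu et al. (2026) proved tight lower bounds for finitely many arms, with all oracle calls treated alike. Our case $Q=T$ gives $\Omega(T^{d/(d+1)})$, as their results would suggest. The new content is the dependence on $Q$ and $k$. Like Hu et al., we stop the learner when it exceeds a quota on the arms under test. Our mean functions are the usual bump functions (Kleinberg, Slivkins and Upfal 2019). Classical obstacles to adaptation, for unknown smoothness, were found by Locatelli and Carpentier (2018).

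The closest work on estimation is by Tang and Wright (2025), who proved that amplitude estimation has no speedup in high dimension without inverse calls. Escudero Gutiérrez, Lee and Zur (2026) improved the dependence on the dimension. These results concern zero inverse calls, whereas we find the value of any number of them. Low-depth and parallel amplitude estimation (Giurgica-Tiron et al. 2022; Oshio, Wada and Yamamoto 2025) restrict a different resource and use inverses in a constant fraction of their calls. Mixed resources have also been studied for search with classical and quantum queries (Rosmanis 2022), and for counting with copies of a state (Belovs and Rosmanis 2020). Our observed rounds differ from these because their inputs may be entangled while their outputs are measured.

Our estimator borrows an idea from interferometry, where a weak squeezed input reduces the counting noise of a strong beam (Caves 1981; see Kitagawa and Ueda 1993 for spins). Here the mode to be squeezed is unknown and must be produced with the oracle. The lower bound combines the hybrid argument (Bennett et al. 1997) with a counting operator inspired by compressed oracles (Zhandry 2019). Weighing queries by squared amplitude is also central in Belovs and Yolcu (2023).

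## 3 Problem Setting and Preliminaries

### 3.1 Lipschitz Bandits

The arms form a compact doubling metric space $(X,\mathcal D)$ of diameter at most 1. The mean reward $\mu$ is 1-Lipschitz with maximum $\mu^*$. The gap of an arm is $\Delta_x=\mu^*-\mu(x)$, and the regret is $R(T)=\sum_{t\le T}\Delta_{x_t}$.

The reward $y^x$ of each arm satisfies $\|y^x\|_k\le1$ for a known $k\in[2,\infty]$. Up to normalization, $k=\infty$ is the bounded case and $k=2$ is bounded variance with bounded means. Put
$$\beta=\min\{1/2,\ 1-2/k\},\qquad a=\frac1{1+2\beta}.$$
Thus $a=k/(3k-4)$ for $k\le4$, and $a=1/2$ for $k\ge4$.

**Zooming Dimensions.** Let
$$X_r=\{x:r\le\Delta_x<2r\},\qquad Y_r=\{x:\Delta_x\le2r\}.$$
An instance belongs to $\mathcal I_k(d,C)$ if, for all $r\in(0,1]$, at most $Cr^{-d}$ balls of radius $r/3$ cover $X_r$. It belongs to the smaller class $\mathcal I_k^+(d,C)$ if the same holds for $Y_r$. Yi, Kang and Li use the first definition and contrast it with the second. A constant mean has dimension 0 in the first sense and full dimension in the second.

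The notation $\tilde O$ hides powers of $\log(T/\delta)$ and constants depending on $C$, $d$ and the doubling constant.

### 3.2 Quantum Computation

**Reward Oracles.** All oracles act on a finite-dimensional register with a known basis of labels $(\omega,y)$. On the *blank* state $|0\rangle$,
$$\mathcal O_x|0\rangle=\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|y^x(\omega)\rangle .$$
The action of the unitary $\mathcal O_x$ on other states is part of the instance.

**Blind and Observed Rounds.** In each round the learner classically selects an arm $x$ and one of two kinds of call.

- In a *blind* round, it applies $\mathcal O_x$, $\mathcal O_x^\dagger$, or a controlled version of either, to its own memory.
- In an *observed* round, it hands a register to the environment. The environment applies $\mathcal O_x$, measures the register, keeps it, and reports the reward. The submitted register may be entangled with the learner's memory. Submitting a blank gives an ordinary classical pull.

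Between rounds, the learner may apply any instance-independent quantum operations and measurements with finitely many outcomes.

Let $B(T)$ be the number of blind rounds. The *charged regret* is
$$R^{\mathrm c}(T)=R(T)+B(T).$$
If blind rounds earn nothing and observed rounds earn $\mu(x_t)$, the shortfall from $T\mu^*$ lies between $\frac{\mu^*}2R^{\mathrm c}(T)$ and $R^{\mathrm c}(T)$ whenever $\mu^*>0$.

**Quantum Monte Carlo.** We use the following result, which also applies to any known function of the reward.

**Lemma 3.1** (Kothari and O'Donnell 2023, Theorem 1.1). *Given an oracle for a random variable with standard deviation $\sigma$ and an integer $N\ge1$, one can estimate its mean to within $\sigma/N$, with probability at least $2/3$, using $O(N)$ blind calls.*

The median of $O(\log(1/\delta))$ repetitions has failure probability at most $\delta$.

**Rates.** The error achievable with $n$ rounds, $q$ of them blind, will turn out to be
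$$e(n,q)=\min\{n^{-1/2},\ n^{-1/2}q^{-\beta},\ n^{-\beta}q^{\beta-1}\}.$$
For $n\ge1$, the three terms attain the minimum for $q\le1$, for $1\le q\le\sqrt n$, and for $q\ge\sqrt n$, respectively. Substitution gives four facts.

- **(E1)** For $\lambda\ge1$, we have $\lambda^{-1}e(n,q)\le e(\lambda n,\lambda q)\le\lambda^{-1/2}e(n,q)$.
- **(E2)** If $q\le1\le n$, then $e(n,q)=n^{-1/2}$.
- **(E3)** If $1\le q\le n$ and $s_*=\max\{1/q,q/n\}$, then $\sqrt{nqs_*}=\max\{\sqrt n,q\}$ and $e(n,q)=s_*^\beta/\sqrt{nqs_*}$.
- **(E4)** For $r\in(0,1]$, we have $e(r^{-1-a},r^{-a})=r$.

For $1\le Q\le T$, let $\epsilon_*$ be the unique solution of $e(T\epsilon^d,Q\epsilon^d)=\epsilon$. Explicitly,
$$\epsilon_*=\min\Big\{T^{-\frac1{d+2}},\ (TQ^{2\beta})^{-\frac1{2+d+2\beta d}},\ (T^\beta Q^{1-\beta})^{-\frac1{d+1}}\Big\}\in\big[T^{-\frac1{d+1}},1\big].\tag{1}$$
By (E4),
$$Q=T^{\frac{d+a}{d+a+1}}\quad\Longrightarrow\quad T\epsilon_*=Q.\tag{2}$$

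## 4 Squeezed Lipschitz Adaptive Elimination Algorithm

Consider an event determined by the reward. Grover iterations for this event move the blank state in a plane spanned by $|0\rangle$ and an unknown state $|w\rangle$. We use blind rounds to make a small number of copies of $|w\rangle$. This number is in superposition and is recorded in a counter. We spread the copies symmetrically among $n$ otherwise blank registers and submit those registers in observed rounds.

The number of rounds in which the event occurs is noisy. However, a suitable measurement of the counter reproduces most of the noise, so we can subtract it. The counter thus serves as a control variate. Applying this construction to each dyadic range of rewards gives the following lemma, proved in Appendix A.1.

**Lemma 4.1** (Squeezed Monte Carlo). *Let $1\le n\le T$, $0<q\le n$ and $\|y\|_k\le1$. There is a procedure $\mathrm{SMC}(n,q)$ that estimates $\mathbb Ey$ to within $e(n,q)$ with probability at least $1-\delta/T$. It uses at most $\Lambda n$ rounds, of which at most $\Lambda q$ are blind. Here $\Lambda\ge1$ depends only on $T$ and $\delta$ and is polylogarithmic in $T/\delta$.*

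S-LAE combines this estimator with the elimination and refinement rules of Q-LAE.

---

**Algorithm 1: S-LAE**

**Input:** $T$, $\delta$, and a schedule $(n_m,q_m)$ with $e(n_m,q_m)=\epsilon_m:=2^{-m}$.

**Initialization:** $\mathcal C_1=X$.

For stages $m=1,2,\dots$:

1. Take a maximal $\epsilon_m$-separated subset $\mathcal A_m$ of $\mathcal C_m$, and set $\tau_m=\lceil\Lambda n_m\rceil$.
2. Visit each $x\in\mathcal A_m$ in turn. If fewer than $\tau_m$ rounds remain, spend them on classical pulls of $x$ and stop. Otherwise compute $\hat\mu_m(x)$ by $\mathrm{SMC}(n_m,q_m)$, and pad the visit to $\tau_m$ rounds with classical pulls of $x$.
3. Keep the points whose estimate is within $3\epsilon_m$ of the largest estimate.
4. Let $\mathcal C_{m+1}$ be the union of the closed balls of radius $\epsilon_m$ around the kept points.

---

We use two schedules, neither of which involves $d$. The *budget schedule* has $q_m=(Q/T)n_m$, which determines $n_m\ge1$. The *balanced schedule* has $n_m=\epsilon_m^{-1-a}$ and $q_m=\epsilon_m^{-a}$.

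### 4.1 Regret Analysis

The following theorems are proved in Appendix A.2. Taking $\delta=1/T$ gives the same bounds in expectation.

**Theorem 4.2.** *With the budget schedule, S-LAE always satisfies $B(T)\le Q$. On every instance of $\mathcal I_k(d,C)$, with probability at least $1-\delta$,*
$$R(T)=\tilde O(T\epsilon_*).$$

**Theorem 4.3.** *With probability at least $1-\delta$, S-LAE satisfies*
$$R^{\mathrm c}(T)=\tilde O\big(T^{\frac{d+a}{d+a+1}}\big)$$
*in each of the following cases:*

1. *The instance is in $\mathcal I_k(d,C)$, $d$ is known, and the budget is chosen as in (2).*
2. *The instance is in $\mathcal I_k^+(d,C)$, $d$ is unknown, and the schedule is balanced.*

**Remark 4.4.** A non-blank input can change the distribution of a reward, so one may ask whether S-LAE really collects what it is credited with. For bounded rewards it does. The expected sum of its reported rewards is within $\mathbb EB(T)$ of $\mathbb E\sum_{t\text{ observed}}\mu(x_t)$, as shown in Appendix A.1. Theorem 4.3 therefore also bounds the expected shortfall of the measured rewards.

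## 5 Regret Lower Bounds

To get more than classical information from an observed round, the learner must put amplitude on $|w\rangle$. We construct oracles for which this state cannot be guessed or cloned, so every copy the learner spends must first be obtained in a blind round. For an event of probability $s^2$, one blind round yields at most $s$ copies on average. This cost of rare events produces the threshold at the fourth moment.

In this section $X=[0,1]^D$ with the sup norm, $D\ge1$ and $d\in[0,D]$. The positive constants $c$ and $C$ depend only on $d$ and $D$. Proofs are in Appendix B.

**Theorem 5.1.** *Let $k\in[2,\infty]$ and $1\le Q\le T$. If a learner has $\mathbb EB(T)\le Q$ on every instance of $\mathcal I_k^+(d,C)$, then on some instance of this class*
$$\mathbb ER(T)\ge c\,T\epsilon_*.$$
*When $d=D$, the hypothesis is needed only for instances with constant mean. When $k\ge4$, the theorem remains true if $B(T)$ counts only inverse calls, so that coherent forward calls are unrestricted.*

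In particular, the exponent $d/(d+1)$ of Q-LAE and Q-Zooming cannot be lowered, and attaining it requires $T^{1-o(1)}$ inverse calls.

**Corollary 5.2.** *The minimax expected charged regret over either $\mathcal I_k(d,C)$ or $\mathcal I_k^+(d,C)$ is $\tilde\Theta(T^{(d+a)/(d+a+1)})$.*

The next result shows that the first case of Theorem 4.3 needs its knowledge of $d$. Constant means have dimension 0 in the sense of $X_r$, so an adaptive learner would have charged regret $\tilde O(T^{1/3})$ on them. Such a learner loses the entire speedup in the worst case.

**Theorem 5.3.** *Let $k=\infty$ and $A\ge1$. If a learner has $\mathbb ER^{\mathrm c}(T)\le AT^{1/3}$ on every instance with constant mean, then on some instance*
$$\mathbb ER(T)\ge c\,A^{-\frac1{2D+2}}\,T^{\frac{D+1}{D+2}}.$$

Our lemmas also determine the value of inverse calls for a single oracle.

**Corollary 5.4.** *Let $1\le q\le n$ be integers. The mean of a $[0,1]$-valued variable can be estimated to within $O(1/\sqrt{nq})$, with probability $3/4$, using $O(n)$ calls of which $O(q)$ are inverse calls. With at most $n$ calls and at most $q$ inverse calls, error $\Omega(1/\sqrt{nq})$ is unavoidable in the worst case.*

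## 6 Discussion

A polynomial quantum speedup for Lipschitz bandits is compatible with measuring the reward in all but a vanishing fraction of rounds. Under charged regret, ruling out one cell of gap $r$ costs about $r^{-a}$. The corresponding cost is $r^{-1}$ classically and about 1 when blind rounds are free.

**Comparison with Q-LAE and Q-Zooming.** Mixing QMC with classical pulls cannot replace our estimator. If every observed round has a blank input, the charged regret is $\Omega(T^{(d+1)/(d+2)})$ even for bounded rewards (Remark B.3).

**Limitations.** The regret bounds match only up to logarithmic factors. We count oracle calls and do not optimize gates or memory. The hard oracles have large sample spaces, and an observed round reports only the reward. For $k\ge4$, the lower bound also holds if the output register is returned to the learner, but we do not claim this for $k<4$. We report no experiments.

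## A Analysis of S-LAE

### A.1 Analysis of Lemma 4.1

We begin with a single bounded function of the reward.

**Lemma A.1.** *Let $g$ be a known function from rewards to $[0,1]$. Suppose $p=\mathbb Eg(y)\le s^2$ for a known $s\in(0,1]$. For integers $1\le K\le n$, one can compute $\hat p$ using $O(K/s)$ blind rounds and at most $n$ observed rounds, so that*
$$\Pr\big[\,|\hat p-p|\le160\,s/\sqrt{nK}\,\big]\ge3/4.$$

*Proof.* Put $\ell=\lceil1/s\rceil\le2/s$, $\theta_0=\pi/(4\ell)$ and $p_0=\sin^2\theta_0$. Since $\frac1{\sqrt2\,\ell}\le\sin\theta_0\le\theta_0\le\pi/4$,
$$s^2/8\le p_0\le\min\{s^2,1/2\}.$$

**Step 1: a coin with bias near $p_0$.** The variance of $g(y)$ is at most $s^2$. By Lemma 3.1 and clipping, $O(K/s)$ blind rounds give $\tilde p\in[0,s^2]$ such that, with probability at least $0.95$,
$$|\tilde p-p|\le s^2/(20K).\tag{3}$$
Define
$$\kappa(y)=p_0+\frac{g(y)-\tilde p}{16}\in\Big[\frac{s^2}{16},\frac9{16}\Big],\qquad p_1=\mathbb E\kappa(y)=p_0+\frac{p-\tilde p}{16}.$$
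Write $p_1=\sin^2\theta_1$ with $\theta_1\in(0,\pi/2)$, and $\sigma_i=\sqrt{p_i(1-p_i)}=\frac12\sin2\theta_i$. The derivative of $\sin^2\theta$ is at least $s/4$ wherever $\sin^2\theta\in[s^2/16,9/16]$. Hence (3) implies
$$|p_1-p_0|\le\frac{s^2}{320K},\qquad|\sigma_1-\sigma_0|\le|\theta_1-\theta_0|\le\frac s{80K}.\tag{4}$$

Cutting $[0,1]$ at the finitely many values of $\kappa$ gives a finite random variable $u$, independent of $y$, and a bit $b(y,u)$ with $\Pr_u[b=1]=\kappa(y)$. Extend the oracle register by a register for $u$. Let $\mathcal U$ be the tensor product of $\mathcal O$ with a unitary preparing $u$. Let $\Pi$ project onto the labels with $b=1$, and put $H=\mathcal U^\dagger\Pi\,\mathcal U$.

One observed round, together with the learner's own preparation and measurement of $u$, measures the projector $H$ on an extended register. The outcome is $b$.

Define a unit vector $|w\rangle\perp|0\rangle$ by $H|0\rangle=p_1|0\rangle+\sigma_1|w\rangle$. From $H^2=H$ we obtain
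$$H|w\rangle=\sigma_1|0\rangle+(1-p_1)|w\rangle.$$
The Grover operator $G=(2|0\rangle\langle0|-I)(I-2H)$ costs two blind rounds and rotates this plane by $2\theta_1$. Therefore $G^\ell|0\rangle$ lies in the plane. Under (3), its overlap with $|w\rangle$ is
$$\rho=\sin(2\ell\theta_1)=\cos\big(2\ell(\theta_1-\theta_0)\big)\ge1-\frac1{800K^2}.\tag{5}$$

**Step 2: entangled inputs.** Take $n$ blank extended registers and a counter with basis $\{|j\rangle:0\le j\le n\}$. Prepare the counter in the state proportional to $\sum_j\chi_j|j\rangle$, where $\chi_j=\max\{K-j,0\}$. For $i=1,\dots,K$, apply $G^\ell$ to register $i$, controlled on $j\ge i$. This takes $2\ell K$ blind rounds.

By (5), the resulting state has overlap $\sum_j\chi_j^2\rho^j/\sum_j\chi_j^2\ge1-1/800$ with the *ideal state*, which is proportional to
$$\sum_j\chi_j\,|w\rangle^{\otimes j}|0\rangle^{\otimes(n-j)}|j\rangle.$$
Under (3), the two states are thus within trace distance $0.05$.

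Now measure the projector $\sum_j(I-|0\rangle\langle0|)^{\otimes j}\otimes I^{\otimes(n-j)}\otimes|j\rangle\langle j|$. If this test fails, return $\tilde p$. The ideal state passes with certainty and is unchanged.

Next apply the following map, which uses no oracle call. A basis state consisting of $j$ non-blank labels followed by blanks goes to the uniform superposition of the $\binom nj$ ways to place those labels, in the same order, among the $n$ registers. Distinct basis states have images with disjoint supports, so the map is an isometry. It turns the ideal state into the state proportional to
$$\sum_j\chi_j|\Phi_j\rangle|j\rangle,\tag{6}$$
where $|\Phi_j\rangle$ is the normalized symmetric state with $j$ factors $|w\rangle$ and $n-j$ blanks.

**Step 3: measurement.** Submit the $n$ registers in observed rounds, and let $S$ be the sum of the resulting bits. This measures $\sum_iH_i$.

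Let $\mathsf N=\operatorname{diag}(0,\dots,n)$. Let $\mathsf J$ be the symmetric tridiagonal matrix with zero diagonal and $\mathsf J_{j,j+1}=\sqrt{(j+1)(n-j)}$. For $i=0,1$, put
$$A_i=np_iI+(1-2p_i)\mathsf N+\sigma_i\mathsf J.$$
The span of the $|\Phi_j\rangle$ is invariant under $\sum_iH_i$, which acts on it as $A_1$. The matrix $A_0$ is known. Measure $A_0$ on the counter, call the outcome $S_0$, and return
$$\hat p=\tilde p+16(S-S_0)/n.$$
Then $\hat p-p=16\xi/n$, where $\xi=S-S_0-n(p_1-p_0)$.

**Step 4: the error.** Assume (3), and let $\chi=\operatorname{diag}(\chi_j)$. The two measurements act on different registers. In the state (6), it follows that
$$\sqrt{\mathbb E\xi^2}=\frac{\|A_1\chi-\chi A_0-n(p_1-p_0)\chi\|_F}{\|\chi\|_F},$$
where $\|\cdot\|_F$ is the Frobenius norm. The matrix in the numerator equals
$$\sigma_0[\mathsf J,\chi]+(\sigma_1-\sigma_0)\mathsf J\chi-2(p_1-p_0)\mathsf N\chi.$$
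We have
$$\|[\mathsf J,\chi]\|_F^2=2\sum_{j<K}(j+1)(n-j)\le nK(K+1),\qquad\|\chi\|_F^2=\frac{K(K+1)(2K+1)}6.$$
For $j<K$, column $j$ of $\mathsf J$ has squared norm at most $(2j+1)n\le2Kn$. Using (4), $\sigma_0\le s$ and $K\le n$, we get
$$\sqrt{\mathbb E\xi^2}\le s\sqrt{\frac{3n}K}+\frac{s\sqrt{2Kn}}{80K}+\frac{s^2}{160}\le2s\sqrt{\frac nK}.$$
By Markov's inequality, $|\xi|>10s\sqrt{n/K}$ with probability at most $0.04$. Adding the failure probability of (3) and the trace distance from Step 2 gives a total of at most $0.14$. ∎

*Proof of Lemma 4.1.* If $q<1$, use the median of means of classical pulls and apply (E2).

Let $q\ge1$. Since $\|y\|_4\le\|y\|_k$ for $k\ge4$, we may assume $k\le4$, so that $\beta=1-2/k$. By treating the positive and negative parts separately, we may also assume $y\ge0$. We use the dyadic decomposition of Heinrich (2002) and Montanaro (2015).

Take $s_*$ from (E3), put $s_j=2^{-jk/2}$, and let $J$ be the largest index with $s_J\ge s_*$. Then $J=O(\log2n)$ and $s_J<4s_*$. Let $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$, and define
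$$g_j(y)=2^{-j-3}\,y\,\mathbf 1\{y\in I_j\}\qquad(0\le j\le J).$$
Clearly $\mathbb Eg_0\le s_0^2$. For $j\ge1$,
$$\mathbb Eg_j\le2^{-j-3}\,2^{-(j-1)(k-1)}\,\mathbb Ey^k\le2^{k-4}s_j^2\le s_j^2.$$

Apply Lemma A.1 to $g_j$ with $s=s_j$, $K=\lceil qs_j\rceil$ and $\lceil n\rceil$ observed rounds. As $qs_j\ge1$, this takes $O(q)$ blind rounds. The resulting error in $\mathbb E[y\mathbf 1\{y\in I_j\}]$ is of order at most
$$\frac{2^js_j}{\sqrt{nqs_j}}=\frac{s_j^{\beta-1/2}}{\sqrt{nq}}\le\frac{s_*^{\beta-1/2}}{\sqrt{nq}}=e(n,q).$$

The remainder $y\mathbf 1\{y>2^J\}$ has second moment at most $2^{-J(k-2)}=s_J^{2\beta}$. Estimate its mean by a classical sample mean if $q\le\sqrt n$, and by Lemma 3.1 otherwise. By (E3), the error is $O(s_*^\beta/\max\{\sqrt n,q\})=O(e(n,q))$.

Take medians so that all the estimates succeed together with probability at least $1-\delta/T$. The total error is $O(e(n,q)\log2n)$. Finally, run this procedure with $(\lambda n,\lambda q)$ in place of $(n,q)$, where $\lambda$ is a large constant times $\log^2(2n)$. By (E1), the error becomes at most $e(n,q)$. Both round counts have grown only by polylogarithmic factors. ∎

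*Proof of Remark 4.4.* Whether or not (3) holds, a run of Lemma A.1 that passes its test submits a state of the form $\sum_{j<K}c_j|\Phi_j\rangle|j\rangle$. Tracing out the counter leaves a mixture of the $|\Phi_j\rangle$. Each register therefore has reduced state $(1-\zeta)|0\rangle\langle0|+\zeta|w\rangle\langle w|$ with $\zeta\le K/n$.

The state $\mathcal U|w\rangle$ is supported on labels that occur in $\mathcal U|0\rangle$, so its rewards lie in $[-1,1]$. The expected sum of the $n$ rewards thus differs from $n\mu(x)$ by at most $2K$, and the run has used at least $2K$ blind rounds. All other observed rounds have blank inputs. Summing over runs proves the claim. ∎

### A.2 Analysis of Theorems 4.2 and 4.3

The *clean event* is that every completed estimate satisfies $|\hat\mu_m(x)-\mu(x)|\le\epsilon_m$. There are at most $T$ estimates, so it has probability at least $1-\delta$. We assume it throughout. The next lemma is due to Yi, Kang and Li, and we include its short proof.

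**Lemma A.2.** *In every stage reached, $\mathcal C_m$ contains an optimal arm, and every $x\in\mathcal C_m$ has $\Delta_x\le14\epsilon_m$.*

*Proof.* Both claims hold for $m=1$. Suppose $\mathcal C_m$ contains an optimal arm $x^*$. By maximality, some $x'\in\mathcal A_m$ is within $\epsilon_m$ of $x^*$. Its estimate is at least $\mu^*-2\epsilon_m$, while no estimate exceeds $\mu^*+\epsilon_m$. So $x'$ is kept and $x^*\in\mathcal C_{m+1}$.

Every kept point has estimate at least $\mu^*-5\epsilon_m$, and hence gap at most $6\epsilon_m$. Points of $\mathcal C_{m+1}$ therefore have gap at most $7\epsilon_m=14\epsilon_{m+1}$. ∎

*Proof of Theorem 4.2.* A completed visit has at most $\Lambda q_m\le(Q/T)\tau_m$ blind rounds, and an incomplete visit has none. Hence $B(T)\le Q$.

Define $\nu(r)$ by $e(\nu(r),(Q/T)\nu(r))=r$. Then $n_m=\nu(\epsilon_m)$ and $\nu(\epsilon_*)=T\epsilon_*^d$. By (E1), $r\nu(r)$ is nonincreasing and $\nu(r/14)\le196\,\nu(r)$.

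Arms with gap below $2\epsilon_*$ contribute at most $2T\epsilon_*$. Every other arm lies in some $X_r$ with $r=2^i\epsilon_*\le1$ and $i\ge1$. By Lemma A.2, $\mathcal A_m$ meets $X_r$ only if $\epsilon_m\ge r/14$. In that case the doubling property shows that a ball of radius $r/3$ contains $O(1)$ points of $\mathcal A_m$. Thus $|\mathcal A_m\cap X_r|=O(r^{-d})$, and these points contribute at most
$$O(r^{-d})\cdot2r\cdot2\Lambda\nu(r/14)=O\big(\Lambda\,\epsilon_*^{-d}\cdot\epsilon_*\nu(\epsilon_*)\big)=O(\Lambda T\epsilon_*).$$
Since $\epsilon_*\ge1/T$, there are $O(\log^2T)$ relevant pairs $(r,m)$. ∎

*Proof of Theorem 4.3.* The first case follows from Theorem 4.2 and (2).

In the second case, at most a fraction $\epsilon_m$ of each visit in stage $m$ is blind. By Lemma A.2, the charged regret of the stage is at most $15\epsilon_m$ times its length. Also $\mathcal A_m\subseteq Y_{7\epsilon_m}$, so $|\mathcal A_m|=O(\epsilon_m^{-d})$ by doubling.

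Let $r=T^{-1/(d+a+1)}$. The stages with $\epsilon_m\le r$ contribute at most $15rT$. The others contribute
$$\sum_{\epsilon_m>r}O(\Lambda\epsilon_m^{-d-a})=O(\Lambda r^{-d-a})=O(\Lambda rT).\qquad∎$$

## B Analysis of the Lower Bounds

### B.1 Counting Copies of a Hidden State

For $\alpha\in\mathbb Z_L$, let $h_\alpha:[M]\to[M]$ be independent uniformly random functions. Define
$$|w_\alpha\rangle=\frac1{\sqrt M}\sum_{i=1}^M|\alpha,i,h_\alpha(i)\rangle.$$
The *special vectors* are the $|w_\alpha\rangle$ and two further basis vectors $|0\rangle$ and $|{*}\rangle$. They are orthonormal for every $h=(h_\alpha)$.

We regard a state as a vector-valued function of $h$, with inner product $\mathbb E_h\langle\Psi(h),\Psi'(h)\rangle$. Call a unitary *admissible* if it has the form
$$U=I+\sum_{u,u'\text{ special}}|u\rangle\langle u'|\otimes C_{uu'},$$
where the first factor acts on the query register, and the $C_{uu'}$ are independent of $h$ with norm at most 2. Given weights $g_\alpha\in[0,1]$, define on the query register
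$$\Gamma=\sum_\alpha g_\alpha|w_\alpha\rangle\langle w_\alpha|.$$

The following lemma says that a learner cannot hand in appreciably more hidden states than it has received.

**Lemma B.1.** *Let $\Psi_1$ be a unit vector independent of $h$. Let $\Psi_{t+1}=V_tU_t\Psi_t$ for $t\le n$, where each $U_t$ is admissible and each $V_t$ is an isometry independent of $h$. If $M$ is large enough in terms of $n$ and $L$ alone, then*
$$\sum_{t\le n}\langle\Psi_t,(U_t^\dagger\Gamma U_t-\Gamma)\Psi_t\rangle\ge-\tfrac12.$$

*Proof.* Let $\mathsf P_{\alpha,i}$ average a function over the variable $h_\alpha(i)$. These operators are commuting orthogonal projections. Put
$$\mathsf N_\alpha=\sum_i(I-\mathsf P_{\alpha,i}),\qquad\mathsf G=\sum_\alpha g_\alpha\mathsf N_\alpha\succeq0.$$

Say that $f$ has *degree at most $m$* if it is a sum of functions that each depend on at most $m$ of the variables. Such an $f$ lies in the eigenspaces of $\sum_\alpha\mathsf N_\alpha$ with eigenvalue at most $m$. Hence $\langle f,\mathsf N_\alpha f\rangle\le m\|f\|^2$.

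For a special vector $u$, let $E_uf=|u\rangle\otimes f$. Both $E_u$ and $E_u^\dagger$ have norm at most one and raise the degree by at most one. In particular, all states in the lemma have degree at most $2n$.

Fix $\alpha$, and write $E=E_{w_\alpha}$ and $E_if=|h_\alpha(i)\rangle\otimes f$. The map $E_i$ commutes with every averaging operator except $\mathsf P_{\alpha,i}$. So $E$ commutes with $\mathsf N_{\alpha'}$ for $\alpha'\ne\alpha$, and
$$\mathsf N_\alpha E-E\mathsf N_\alpha-E=-\frac1{\sqrt M}\sum_i|\alpha,i\rangle\otimes\big(\mathsf P_{\alpha,i}E_i+E_i(I-\mathsf P_{\alpha,i})\big).\tag{7}$$
Different values of $h_\alpha(i)$ give orthogonal basis vectors, so $\|\mathsf P_{\alpha,i}E_if\|^2=\|f\|^2/M$. Also $\sum_i\|(I-\mathsf P_{\alpha,i})f\|^2=\langle f,\mathsf N_\alpha f\rangle$.

On functions of degree at most $m$, the operator (7) therefore has norm at most $(1+\sqrt m)/\sqrt M$. Its adjoint raises the degree by at most one, and so has norm at most $(1+\sqrt{m+1})/\sqrt M$ on such functions.

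Give $|0\rangle$ and $|{*}\rangle$ weight zero. We have shown that
$$\mathsf GE_u=E_u(\mathsf G+g_u)+o(1),\qquad\mathsf GE_u^\dagger=E_u^\dagger(\mathsf G-g_u)+o(1)$$
on functions of degree at most $2n+1$. Here $o(1)$ tends to zero in norm as $M\to\infty$, at a rate depending only on $n$ and $L$. Since $|u\rangle\langle u'|=E_uE_{u'}^\dagger$, on functions of degree at most $2n$ we get
$$[\mathsf G,|u\rangle\langle u'|]=(g_u-g_{u'})|u\rangle\langle u'|+o(1)=[\Gamma,|u\rangle\langle u'|]+o(1).$$

The operator $\mathsf G$ commutes with all maps independent of $h$. Thus $[\mathsf G,U_t]\Psi_t=[\Gamma,U_t]\Psi_t+o(1)$, and taking the inner product with $U_t\Psi_t$ gives
$$\langle\Psi_{t+1},\mathsf G\Psi_{t+1}\rangle-\langle\Psi_t,\mathsf G\Psi_t\rangle=\langle\Psi_t,(U_t^\dagger\Gamma U_t-\Gamma)\Psi_t\rangle+o(1).$$
Sum over $t$, and use $\mathsf G\Psi_1=0$ and $\mathsf G\succeq0$. ∎

### B.2 Testing One Cell

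Give $|0\rangle$ reward 0, and give all labels $|\alpha,i,i'\rangle$ a common reward $v>0$. Let $R_\theta$ be the rotation in the plane of $|0\rangle$ and $|w_0\rangle$ with
$$R_\theta|0\rangle=\cos\theta\,|0\rangle+\sin\theta\,|w_0\rangle.$$
Let $\mathsf S$ send $|w_\alpha\rangle$ to $|w_{\alpha-1}\rangle$ for $\alpha\in\mathbb Z_L$. Both maps are the identity on the respective orthogonal complements.

For $\theta\in[0,\pi/2]$, the unitary
$$\mathcal O_\theta=R_\theta\mathsf S$$
is a reward oracle of the form in Section 3.2. Its reward is $v$ with probability $\sin^2\theta$ and 0 otherwise.

A *tester* has access to a family of these oracles, all built from the same random $h$, and classically selects which one to call. Their angles are either $(\theta_x)_x$ or $(\theta'_x)_x$.

**Lemma B.2.** *Let $n,q\ge1$ and $s\in(0,1]$. Suppose that $|\theta_x-\theta'_x|\le\gamma$ and $\sin\theta_x,\sin\theta'_x\le s$ for all $x$, and that*
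$$\gamma\cdot\max\{\sqrt n,\ q,\ \sqrt{nqs}\}\le1/100.$$
*Suppose the tester always makes at most $n$ calls, and one of the following holds:*

- *(a) $L=1$, and at most $q$ calls are blind.*
- *(b) $L=\lceil2n\rceil+1$, $s=1$, and at most $q$ calls are inverse calls.*

*If $M$ is large enough in terms of $n$, then its acceptance probabilities under the two hypotheses, averaged over $h$, differ by at most $3/8$.*

*Proof.* Purify the tester, recording its classical choices in history registers, and pad it with idle steps. In (b), treat an observed round as a coherent forward call followed by a measurement.

In (a), we modify observed rounds as follows. Add a basis vector $|{*}\rangle$ with reward $v$, which the tester never submits. After $R_\theta$, the environment applies the unitary $F$ that swaps $|w_0\rangle$ and $|{*}\rangle$. This commutes with reading the reward, and the register is never returned. The tester's output distribution is therefore unchanged for every $h$.

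Every call is now an admissible unitary $U_t$. All other operations, including recording a reward and setting a register aside, are isometries independent of $h$ and of the hypothesis.

Call the blind calls in (a), and the inverse calls in (b), *expensive*. Call the others *cheap*. Let $P_t$ project onto the event that call $t$ is cheap and its control qubit, if it has one, is on. Put $\bar w=w_0$ in (a) and $\bar w=w_1$ in (b). We claim that
$$W:=\sum_t\big\|P_t|\bar w\rangle\langle\bar w|\Psi_t\big\|^2\le qs+1.\tag{8}$$

In (a), take $\Gamma=|w_0\rangle\langle w_0|$. For a blind call, $\|U^\dagger\Gamma U-\Gamma\|\le\sin\theta_x\le s$. For an observed call, $U=FR_\theta$ and $U^\dagger\Gamma U=|{*}\rangle\langle{*}|$, which has expectation zero on the input. The sum in Lemma B.1 is thus at most $qs-W$, which proves (8).

In (b), take $g_0=0$ and $g_\alpha=(L-\alpha)/(L-1)$ for $1\le\alpha<L$. Then $R_\theta$ commutes with $\Gamma$, and a forward call satisfies
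$$\mathcal O_\theta^\dagger\Gamma\mathcal O_\theta-\Gamma=-|w_1\rangle\langle w_1|+\frac1{L-1}\sum_{\alpha\ne1}|w_\alpha\rangle\langle w_\alpha|.$$
An inverse call satisfies $U^\dagger\Gamma U-\Gamma\preceq I$. The sum in Lemma B.1 is thus at most $q+n/(L-1)-W\le q+\frac12-W$, which again proves (8).

The same bound holds for the corresponding quantity $W'$ under the second hypothesis, which we mark with primes.

At call $t$, the overlap $\langle\Psi_t,\Psi'_t\rangle$ changes by $\langle\Psi_t,(U_t^\dagger U'_t-I)\Psi'_t\rangle$. We split this according to the history.

- On expensive calls, $\|U_t^\dagger U'_t-I\|\le\gamma$. Under either hypothesis, the probabilities of these calls sum to at most $q$. By Cauchy–Schwarz, their total contribution is at most $q\gamma$.
- On the range of $P_t$, for each history, $U_t^\dagger U'_t$ is a rotation by some angle $\phi$, with $|\phi|\le\gamma$, in the plane of $|0\rangle$ and $|\bar w\rangle$.

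In the second case,
$$U_t^\dagger U'_t-I=(\cos\phi-1)\big(|0\rangle\langle0|+|\bar w\rangle\langle\bar w|\big)+\sin\phi\,\big(|\bar w\rangle\langle0|-|0\rangle\langle\bar w|\big).$$
The contribution at call $t$ is then at most
$$\gamma^2/2+\gamma\big\|P_t|\bar w\rangle\langle\bar w|\Psi_t\big\|+\gamma\big\|P_t|\bar w\rangle\langle\bar w|\Psi'_t\big\|.$$

By Cauchy–Schwarz and (8), the final states satisfy
$$|1-\langle\Psi,\Psi'\rangle|\le q\gamma+\frac{n\gamma^2}2+\gamma\big(\sqrt{nW}+\sqrt{nW'}\big)\le\frac1{100}+\frac1{20000}+\frac{2\sqrt2}{100}<0.04.\tag{9}$$
Their trace distance is at most $\sqrt{0.08}<3/8$. ∎

### B.3 Analysis of Theorem 5.1

**The arm set.** If $d>0$, let $Z$ be the $D$-fold product of the two-piece self-similar Cantor set in $[0,1]$ with ratio $2^{-D/d}$. For $d=D$ this is all of $X$. If $d=0$, let $Z$ be any fixed set of 32 points.

In both cases, $O(r^{-d})$ balls of radius $r$ cover $Z$. There are also constants $c_1,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$, the set $Z$ contains
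$$N\ge\max\{32,\ c_1\epsilon^{-d}\}$$
points $z_1,\dots,z_N$ at mutual distance at least $4\epsilon$.

**Parameters.** Put
$$\lambda=\max\{1,16/c_1\},\qquad n=\lambda T\epsilon_*^d,\qquad q=\max\{1,\lambda Q\epsilon_*^d\}.$$
By (1), $1\le q\le n$. By (E1) and (E2), $e(n,q)\ge\epsilon_*/\lambda$. Choose
$$\epsilon=\min\{\epsilon_0,1/(200\lambda)\}\cdot\epsilon_*\le e(n,q)/200.$$

Let $s=\max\{1/q,q/n\}$ if $k<4$, and $s=1$ if $k\ge4$. Put $v=s^{-2/k}$ and $\Xi=\sqrt{nqs}$. In both cases (E3) gives
$$\Xi\ge\max\{\sqrt n,\ q,\ 1/s\},\qquad e(n,q)=vs/\Xi\le vs^2\le1.\tag{10}$$

**Instances.** Let $b=vs^2/4$, so that $\epsilon\le b/2$. Define the 1-Lipschitz functions
$$\mu_0(x)=b-\tfrac12\operatorname{dist}(x,Z),\qquad\mu_j(x)=\mu_0(x)+\tfrac12\max\{2\epsilon-\|x-z_j\|_\infty,\,0\}.$$
*Cell $j$* is the open ball of radius $2\epsilon$ around $z_j$. The cells are disjoint. Outside cell $j$, the function $\mu_j$ equals $\mu_0$, and every arm has gap at least $\epsilon$ under $\mu_j$.

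For each of these functions, $\Delta_x\ge\frac12\operatorname{dist}(x,Z)$. So $Y_r$ lies in the $4r$-neighborhood of $Z$, which is covered by $Cr^{-d}$ balls of radius $r/3$.

Draw an independent $h$ for each cell. Give an arm $x$ in a cell the oracle $\mathcal O_\theta$ built from that cell's $h$, where
$$\sin^2\theta=\mu(x)/v\in[s^2/8,\ 3s^2/8].$$
Its reward has $\|y\|_k\le vs^{2/k}=1$. Give the arms outside all cells fixed oracles with rewards $\pm1$ and mean $\mu_0(x)$. All the resulting instances belong to $\mathcal I_k^+(d,C)$.

On the range of angles used, the derivative of $\sin^2\theta$ is at least $s/2$. By (10), the angles under $\mu_0$ and $\mu_j$ therefore differ by at most
$$\gamma=\frac{2\epsilon}{vs}\le\frac1{100\,\Xi}.$$

**The regret.** Let $T_j$ and $B_j$ count all rounds and blind rounds in cell $j$. Write $\Pr_j$ and $\mathbb E_j$ for probability and expectation under $\mu_j$, including the draw of the hidden functions.

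Since $\mathbb E_0B(T)\le Q$, some $j\ge1$ satisfies $\mathbb E_0[T_j/T+B_j/Q]\le2/N$. By Markov's inequality, the event
$$\mathcal E=\{T_j/T+B_j/Q\le16/N\}$$
has $\Pr_0[\mathcal E]\ge7/8$. On $\mathcal E$, we have $T_j\le\min\{n,T/2\}$ and $B_j\le q$.

Build a tester for cell $j$ as follows. It runs the learner and simulates all arms outside the cell by itself. It rejects just before any call that would violate $\mathcal E$, and accepts if the learner reaches the horizon. The tester accepts exactly on $\mathcal E$, and it meets the hypotheses of Lemma B.2(a). For large $M$, it follows that $\Pr_j[\mathcal E]\ge1/2$. Hence
$$\mathbb E_jR(T)\ge\frac12\cdot\frac T2\cdot\epsilon=cT\epsilon_*.$$
Some fixed choice of the hidden functions attains this bound.

The budget hypothesis was used only under $\mu_0$, which is constant when $d=D$. When $k\ge4$ we have $s=1$, so we may let $B_j$ count inverse calls and use Lemma B.2(b) instead. ∎

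For bounded rewards, relabeling $y$ as $(1+y)/2$ gives hard instances with rewards in $[0,1]$ and $\mu^*\ge1/2$. Only the constants change.

**Remark B.3.** If observed rounds always have blank inputs, then $W=W'=0$ in (9). Lemma B.2(a) then needs only $\gamma\max\{\sqrt n,q\}\le1/100$. Repeating the proof above with $s=v=1$ and $\Xi=\max\{\sqrt n,q\}$ gives the bound for $\beta=0$ on bounded instances. As in the proof of Corollary 5.2 below, the charged regret is then $\Omega(T^{(d+1)/(d+2)})$.

### B.4 Analysis of the Remaining Results

*Proof of Corollary 5.2.* The upper bound is Theorem 4.3. For the lower bound, take $Q$ as in (2). Either $\mathbb EB(T)>Q$ on some instance of $\mathcal I_k^+(d,C)$, or Theorem 5.1 gives an instance in this class with $\mathbb ER(T)\ge cQ$. ∎

*Proof of Theorem 5.3.* Apply Theorem 5.1 with $d=D$, $\beta=1/2$ and $Q=\min\{T,AT^{1/3}\}$. By (1),
$$\epsilon_*\ge\min\Big\{T^{-\frac1{D+2}},\ A^{-\frac1{2D+2}}\,T^{-\frac2{3D+3}}\Big\}.$$
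The claim follows because $\frac2{3D+3}\le\frac1{D+2}$ for $D\ge1$. ∎

*Proof of Corollary 5.4.* The upper bound is Lemma A.1 with $s=1$ and $K=q$.

For the lower bound, use Lemma B.2(b) with $v=1$, $\theta=\pi/4$ and $\theta'=\pi/4+\gamma$, where $\gamma=1/(100\sqrt{nq})$. The two means differ by $\frac12\sin2\gamma\ge\gamma/2$. An estimator with error below $\gamma/4$ and success probability $3/4$ would give acceptance probabilities differing by at least $1/2$, which contradicts the lemma. ∎
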